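# Termination under Forbidden Patterns Is Undecidable for the Rule a → f(a,a)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramlich and Schernhammer restrict term rewriting by forbidden patterns, and their termination criterion requires the patterns to be linear. We show that linearity marks a border of decidability. For finite right-ground rewrite systems, termination under a finite set of linear patterns is decidable, whatever their flags. Once non-linear here- and below-patterns are admitted, termination is $\Sigma^0_1$-complete already for the fixed rule $a\to f(a,a)$, with the patterns as the only input. More generally, for a fixed ground rule $l\to r$, termination under arbitrary finite sets of forbidden patterns is decidable if $l$ occurs at most once in $r$, and $\Sigma^0_1$-complete otherwise.

## 1 Introduction and Overview

A forbidden pattern [5] is a term with a marked position and a flag. Wherever the term matches, rewriting is disallowed at, below or above the marked position, according to the flag. The purpose is to make a rewrite system terminate without losing its results.

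**Example 1.** Let $\mathcal R_0$ consist of the single rule
$$a\to f(a,a).$$
If rewriting is forbidden strictly below the root of every instance of $f(x,x)$, the system terminates. If it is forbidden only in the second argument of such instances, the leftmost leaf can be expanded forever.

Theorem 2 and Corollary 1 of [5] reduce ground termination under *linear here-patterns* to ground termination of an ordinary rewrite system. Later techniques for proving [6] and disproving [11] termination accept further flags and non-linear patterns. We ask what these extensions cost. Right-ground systems are a natural test, because their unrestricted termination is decidable [4, 8]. Any undecidability must then come from the patterns.

For finite rewrite systems and finite pattern sets we prove the following.

* For right-ground systems with linear patterns of all three flags, termination is decidable (Theorem 1).
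* For $\mathcal R_0$ with here- and below-patterns that may be non-linear, termination is $\Sigma^0_1$-complete (Theorem 2).
* The same holds for every ground rule whose left-hand side occurs at least twice in its right-hand side. For every other ground rule, termination under arbitrary patterns is decidable (Theorem 3).

In particular, no algorithm can remove non-linear patterns in a termination-preserving way while keeping the rules right-ground, even if it may change the rules and the signature.

The usual simulations of machines do not give Theorem 2. The rule cannot overwrite or move anything. A pattern can forbid a step because two subterms are equal, but it cannot test that they differ. Moreover, whatever a subterm can do in a context, it can also do alone. A counter that runs freely unless its context stops it would therefore make the system non-terminating, whether or not the simulated machine halts. We use earlier stages of the simulation itself as its counters, so that they are bounded precisely when the machine halts.

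Section 2 fixes notation. Section 3 treats linear patterns, Section 4 the rule $a\to f(a,a)$, and Section 5 all other ground rules. Section 6 discusses earlier work and what remains open.

## 2 Preliminaries

We use standard rewriting notation. Signatures are finite and have one sort. Term rewriting systems (TRSs) and sets of patterns are finite. A TRS is *right-ground* if its right-hand sides contain no variables. Positions are ordered by the prefix order $\le$.

**Definition 1 (forbidden patterns [5]).** A *forbidden pattern* is a triple $\langle u,q,\lambda\rangle$, where $u$ is a term, $q\in Pos(u)$, and $\lambda$ is one of the flags $\mathsf h$ (here), $\mathsf b$ (below), $\mathsf a$ (above). It is *linear* if $u$ is linear. It *occurs* in $s$ at $o$ if $s|_o$ is an instance of $u$. This occurrence *blocks* a position $p$ if
$$p=o.q\ \ (\lambda=\mathsf h),\qquad p>o.q\ \ (\lambda=\mathsf b),\qquad p<o.q\ \ (\lambda=\mathsf a).$$
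Given a TRS $\mathcal R$ and a set $\Pi$ of patterns, a step $s\to_{\mathcal R}t$ is *allowed*, written $s\to_\Pi t$, if no occurrence in $s$ of a pattern from $\Pi$ blocks its position. The pair $(\mathcal R,\Pi)$ *terminates* if there is no infinite $\Pi$-derivation.

An occurrence at $o$ blocks only positions comparable with $o$. The next observation is Lemma 3 of [6]. It holds because an occurrence in a subterm is also an occurrence in the whole term.

**Lemma 1 (extraction).** *If $s\to_\Pi t$ by a step at or below $p$, then $s|_p\to_\Pi t|_p$.*

Thus, if a $\Pi$-derivation $D\colon s\to^*_\Pi t$ has no step strictly above $p\in Pos(s)$, its steps at or below $p$ form a $\Pi$-derivation $D|_p\colon s|_p\to^*_\Pi t|_p$. The classical argument for right-ground systems [4] now carries over.

**Lemma 2.** *Let $\mathcal R$ be right-ground. Then $(\mathcal R,\Pi)$ terminates if and only if no right-hand side starts an infinite $\Pi$-derivation. Termination of such pairs is semi-decidable.*

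*Proof.* Take an infinite derivation whose first term has minimal size. If it had no root step, infinitely many steps would lie in one argument, contradicting minimality by Lemma 1. After a root step, the derivation continues from a right-hand side. The converse is trivial. Since $\to_\Pi$ is finitely branching, König's lemma shows that termination is equivalent to finiteness of the derivation trees of the right-hand sides. This is semi-decidable. ∎

In particular, termination and ground termination coincide for right-ground systems.

## 3 Deciding Termination for Linear Patterns

In this section $\mathcal R$ is a non-empty right-ground TRS with $|\mathcal R|$ rules, and all patterns in $\Pi$ are linear. Left-hand sides need not be linear. Let $\alpha\ge1$ bound the arities, and let $K\ge1$ exceed the length of every position of every pattern term. By linearity, whether a pattern occurs at $o$ depends only on the symbols at the positions $o.q$ with $|q|<K$.

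We record how a derivation can interact with a context, in the manner of a crossing sequence [7].

**Definition 2 (profile).** A step is *shallow* if its position has length less than $2K$, and *deep* otherwise. The *zone* of a deep step is the prefix of length $K$ of its position. The $m$ shallow steps of a finite derivation separate $m+1$ possibly empty *gaps* of deep steps. The *profile* of the derivation consists of

* its first term,
* the sequence of the positions and rules of its shallow steps, and
* for each gap, the set of zones of its steps.

The *top* of a term consists of its symbols at positions of length less than $2K$. A deep step does not change the top, and a shallow step inserts a ground term determined by its rule. Hence, in two derivations with the same profile, all terms of corresponding gaps have the same top.

**Lemma 3 (exchange).** *Let $D\colon s\to_\Pi^*t$ have no step strictly above $p\in Pos(s)$. Let $E$ be a $\Pi$-derivation that has the same profile as $D|_p$ and ends in $e$. Then $s\to_\Pi^*t[e]_p$.*

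*Proof.* We first show that the steps within a gap of $E$ may be permuted, provided the order within each zone is kept. Distinct zones are parallel. So each step finds the same subterm at its zone as before, and the gap ends with the same term. An occurrence blocking a step with zone $z$ lies at a position $o\ge z$ or $o<z$. In the first case it depends only on the subterm at $z$. In the second case $|o|<K$, so it depends only on the top. In both cases it would have blocked the step in $E$.

Now change $D$ as follows. Keep the steps parallel to $p$ and those that are shallow in $D|_p$. For each gap of $D|_p$ and each zone $z$ used in it, remove the steps of that gap with zone $z$. In the place of the first of them, insert below $p$ all steps of $E$ that belong to the corresponding gap and have zone $z$.

The steps at or below $p$ now form a permutation $E'$ of $E$ of the kind just considered. We thus obtain an $\mathcal R$-derivation $D'$ from $s$ to $t[e]_p$, and it remains to show that its steps are allowed.

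Each step of $D'$ has a *partner* in $D$. The partner of a kept step is that step. The partner of an inserted step is the removed step in whose place it was inserted. The terms to which a step and its partner apply agree outside $p$, and their subterms at $p$ have the same top. So the same patterns occur in them at every position $o\not\ge p$.

Suppose that an occurrence of $\langle u,q,\lambda\rangle$ at $o$ blocks a step of $D'$ at position $p'$.

* If $o\ge p$, then $p'$ is comparable with $p$, and hence $p'\ge p$. The step is then blocked in $E'$.
* If $o\not\ge p$ and the step was kept, the same occurrence blocks its partner.
* If $o\not\ge p$ and the step was inserted with zone $z$, then $o<p$ and $|o.q|<|p.z|<|p'|$. Therefore $\lambda=\mathsf b$ and $o.q<p.z$. The partner also lies below $p.z$, so it is blocked.

Each case is a contradiction. ∎

**Lemma 4.** *Let $c=(|\mathcal R|+1)\alpha$. If $(\mathcal R,\Pi)$ terminates, then every $\Pi$-derivation has fewer than $c^d$ steps at positions of length less than $d$.*

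*Proof.* The case $d=0$ is trivial. Two root steps with the same rule $l\to r$ would give a cycle $r\to^+_\Pi r$. So there are at most $|\mathcal R|$ root steps. They separate at most $|\mathcal R|+1$ pieces, and by Lemma 1 each piece splits into at most $\alpha$ derivations of arguments. By induction there are at most $|\mathcal R|+c(c^d-1)<c^{d+1}$ steps at positions of length less than $d+1$. ∎

**Theorem 1.** *It is decidable whether a right-ground TRS terminates under a set of linear forbidden patterns. If it does, the terms reachable from its right-hand sides have size at most triply exponential in the size of $(\mathcal R,\Pi)$.*

*Proof.* Let $g$ be the number of subterms of right-hand sides, and put
$$M=c^{2K},\qquad H=gM\bigl(|\mathcal R|\,(\alpha+1)^{2K}\,2^{\alpha^K}\bigr)^M .$$
Assume termination. By Lemma 4, the $\Pi$-derivations starting from subterms of right-hand sides have at most $H$ profiles. Only finitely many terms are reachable from right-hand sides. Let $t$ be one of maximal size, reached by a derivation $D$.

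For $o\in Pos(t)$, let $D_o$ be the part of $D$ after its last step strictly above $o$, or all of $D$ if there is no such step. The position $o$ exists throughout $D_o$. The derivation $D_o|_o$ starts from a subterm of a right-hand side and ends in $t|_o$.

Suppose that $t$ has a position of length $H$. Among its $H+1$ prefixes there are $o<o'$ such that $D_o|_o$ and $D_{o'}|_{o'}$ have the same profile. By Lemma 3, applied to $D_{o'}$, the term $t[t|_o]_{o'}$ is reachable. It is larger than $t$, which is impossible. So $t$, and hence every reachable term, has size at most $(\alpha+1)^H$. This bound is triply exponential.

To decide termination, generate the terms reachable from the right-hand sides. If one exceeds the bound, the system does not terminate. Otherwise they form a finite graph, and by Lemma 2 the system terminates exactly when this graph is acyclic. ∎

## 4 Computing with a Single Ground Rule

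We turn to $\mathcal R_0$ over the signature $\{a,f\}$ and use the list notation
$$[\,]=a,\qquad [s_1,\dots,s_j]=f([s_1,\dots,s_{j-1}],s_j).$$
Every ground term has a unique such form. We call $j$ its *width* and $s_i$ its $i$-th *entry*, which lies at position $1^{j-i}.2$. A step either takes place in an entry or is the *head step* at position $1^j$, which yields $[a,s_1,\dots,s_j]$.

### 4.1 Enforcing a schedule

**Definition 3 (schedule).** A *schedule* with $k\ge1$ *registers* is a finite or infinite sequence $dir(k),dir(k+1),\dots$ of elements of $\{1,\dots,k\}$. We say that register $dir(n)$ is *advanced* at time $n$. The set $N$ of *times* is $\mathbb N$ if the schedule is infinite, and $\{0,\dots,k+\ell\}$ if it has length $\ell$.

For $n\in N$ with $n\ge k$, the *value* $v_i(n)$ is the number of times before $n$ at which register $i$ is advanced. Since $v_i(n)<n$, we can define a term $t_n$ for each $n\in N$ by
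$$t_n=[\underbrace{a,\dots,a}_{n}]\quad(n<k),\qquad t_n=[t_{v_1(n)},\dots,t_{v_k(n)}]\quad(n\ge k).$$

By induction, $t_n\to_{\mathcal R_0}t_{n+1}$ whenever $n+1\in N$. So $t_n$ contains exactly $n$ symbols $f$, and the terms $t_n$ are pairwise distinct.

**Example 2.** For $k=2$ and the schedule $1,2,1,2,\dots$ we have $t_0=a$, $t_1=[a]$, $t_2=[t_0,t_0]$, $t_3=[t_1,t_0]$, $t_4=[t_1,t_1]$ and $t_5=[t_2,t_1]$. Each register replays the whole derivation at a slower pace.

**Definition 4 (recognizable, observable).** A finite set $U$ of terms *recognizes* the set of all $n\in N$ such that $t_n$ is an instance of a term in $U$. A set $W\subseteq N$ is *observable* if both $W$ and $N\setminus W$ are recognizable. For a register $i$ we put $i^{-1}W=\{n\in N\mid n\ge k,\ v_i(n)\in W\}$.

**Lemma 5.** *The sets $\{n\in N\mid n\ge k,\ v_i(n)=v_{i'}(n)\}$ are recognizable. Recognizable sets are closed under union, intersection and $i^{-1}$. Observable sets are closed under Boolean operations and $i^{-1}$. The recognizing sets are computed from the given ones and $k$, without reference to the schedule.*

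*Proof.* For equality, take $[x_1,\dots,x_k]$ and identify $x_i$ with $x_{i'}$. This works because the $t_n$ are distinct. Union is clear. For intersection, take the most general common instances of pairs of terms, renamed apart. For $i^{-1}$, put each recognizing term into entry $i$ of a list of $k$ fresh variables. Finally, the complement of $i^{-1}W$ is $\{0,\dots,k-1\}\cup i^{-1}(N\setminus W)$, and the first of these two sets is recognized by $\{t_0,\dots,t_{k-1}\}$. ∎

**Lemma 6 (enforcement).** *Suppose that for each register $i$ the set $U_i$ recognizes the times $n\ge k$ at which $i$ is not advanced, including the last time if there is one. From $U_1,\dots,U_k$ one can compute a set $\Pi$ of here- and below-patterns such that all steps $t_n\to t_{n+1}$ are allowed, and $(\mathcal R_0,\Pi)$ terminates if and only if the schedule is finite.*

*Proof.* By forming common instances with $[x_1,\dots,x_k]$, we may assume that all terms in $U_i$ have the form $[u_1,\dots,u_k]$. Let $\Pi$ consist of the following patterns.

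1. $\langle[x_1,\dots,x_k],\,1^k,\,\mathsf h\rangle$.
2. $\langle[x_1,\dots,x_{i-1},f(y,z),x_{i+1},\dots,x_j],\,1^j,\,\mathsf h\rangle$ for $1\le i\le j<k$.
3. $\langle f(y,[x_1,\dots,x_j]),\,2.1^{j-i}.2,\,\mathsf h\rangle$ for $1\le i\le j<k$.
4. $\langle u,\,1^{k-i}.2,\,\mathsf h\rangle$ and $\langle u,\,1^{k-i}.2,\,\mathsf b\rangle$ for $1\le i\le k$ and $u\in U_i$.

Consider a term $s=[t_{n_1},\dots,t_{n_j}]$ with $j\le k$. An occurrence within an entry blocks only positions of that entry. All other occurrences lie on the leftmost branch of $s$. There, patterns 1 and 2 can block only the head step. Patterns 3 block exactly the entry positions of those entries of $s$ that have width less than $k$. Patterns 4 can occur only at the root, and only if $j=k$. This gives two facts.

* (a) The head step of $s$ is allowed if and only if $j<k$ and all entries are $a$.
* (b) A step in entry $i$ is allowed if and only if three conditions hold: it is allowed in $t_{n_i}$ alone; it is the head step of $t_{n_i}$ in case $n_i<k$; and $s$ is not an instance of a term in $U_i$ in case $j=k$.

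Call an allowed step of $t_n$ *proper* if $n\ge k$ or it is the head step. We claim that $t_n\to t_{n+1}$ is the one proper step of $t_n$ if $n+1\in N$, and that there is none otherwise.

For $n<k$ this follows from (a). Let $n\ge k$. The head step is blocked by (a). Since $v_i(n)<n$, by induction entry $i$ has exactly one proper step, and it leads to $t_{v_i(n)+1}$. By (b) and the choice of $U_i$, no other step in this entry is allowed, and this one is allowed exactly when $i=dir(n)$. This proves the claim.

An infinite schedule therefore gives an infinite derivation. Suppose the schedule is finite. Then
$$\{t_n\mid n\in N\}\ \cup\ \{[t_{n_1},\dots,t_{n_j}]\mid j<k,\ n_1,\dots,n_j\in N\}$$
is a finite set containing $t_1=f(a,a)$. By (a), (b) and the claim, it is closed under $\to_\Pi$. Every step increases the size, so $f(a,a)$ starts no infinite derivation. Termination follows from Lemma 2. ∎

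### 4.2 A sequence that reads its own past

A *queue automaton* has a finite set $Q$ of states, a finite alphabet $\Gamma$, a map $\delta\colon Q\times\Gamma\to Q\times\Gamma^*$, an initial configuration $(q_0,u_0)\in Q\times\Gamma^*$ and a state $q_H$. It moves from $(q,\gamma u)$ to $(q',uu')$ if $\delta(q,\gamma)=(q',u')$. It *halts* if it reaches the state $q_H$. Queue automata simulate Turing machines (see e.g. [10]), so halting is $\Sigma^0_1$-complete.

We rewrite the run so that one letter is produced at a time, much as in the reverse tag systems of [2]. A *letter* is a triple $(q,u,\gamma)$, where $q\in Q$, the word $u$ is a suffix of $u_0$ or of a word output by $\delta$, and $\gamma$ is in $\Gamma$ or is a blank $\sqcup$. The letter is *reading* if $u$ is empty, and *final* if $q=q_H$. On the finite set $\Delta$ of letters define $\varphi\colon\Delta^2\to\Delta$ as follows, where $\gamma\in\Gamma$:
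$$\begin{aligned}
\varphi\bigl((q,\gamma u,\cdot),\ \cdot\,\bigr)&=(q,u,\gamma),\\
\varphi\bigl((q,\epsilon,\cdot),(\cdot,\cdot,\sqcup)\bigr)&=(q,\epsilon,\sqcup),\\
\varphi\bigl((q,\epsilon,\cdot),(\cdot,\cdot,\gamma)\bigr)&=(q',u',\sqcup)\quad\text{if }\delta(q,\gamma)=(q',u').
\end{aligned}$$
Put $w_0=w_1=(q_0,u_0,\sqcup)$ and $\rho_0=0$. For $j\ge1$ put
$$\rho_j=\begin{cases}\rho_{j-1}+1&\text{if $w_j$ is reading,}\\ \rho_{j-1}&\text{otherwise,}\end{cases}\qquad\quad w_{j+1}=\varphi(w_j,w_{\rho_j}).$$
This is well defined because $\rho_j\le j$.

**Lemma 7.** *The automaton halts if and only if some $w_j$ with $j\ge1$ is final.*

*Proof.* Write $w_j=(q_j,u_j,\gamma_j)$. Let $\kappa_j$ be the configuration $(q_j,\ \gamma_{\rho_{j-1}+1}\cdots\gamma_j\,u_j)$ with blanks deleted. Then $\kappa_1$ is the initial configuration. In the first two cases of $\varphi$ we have $\kappa_{j+1}=\kappa_j$, and in the third case $\kappa_{j+1}$ is the successor of $\kappa_j$. The first case shortens $u_j$. The second keeps it empty and moves the pointer past a blank. So whenever the queue of $\kappa_j$ is non-empty, the third case eventually applies. ∎

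### 4.3 The schedule of an automaton

We may assume that $|\Delta|$ is odd, adding an unused letter if necessary. Let $2m=|\Delta|+13$. Register 1 is never advanced and matters only in Section 5. The other registers are named
$$A_1,X_1,B_1,\quad A_2,X_2,B_2,\quad P,\quad Y_d\ (d\in\Delta),\quad C_1,\dots,C_m .$$
We use the name of a register also for its current value.

Together with the schedule we define times $0=\tau_0<\tau_1<\cdots$, called *marks*. A register has *colour* 0 if its value is a mark, and colour 1 otherwise. The instruction $set(Z,c)$ advances $Z$ until it has colour $c$. It does nothing if $Z$ has that colour already. Values only grow, but colours can be changed again and again.

The schedule begins by advancing once each, in a fixed order, $X_1$, $B_1$, $B_2$ and all $Y_d$ with $d\ne w_1$. The time then reached is $\tau_1$. For $j\ge1$, *round $j$* starts at time $\tau_j$ and executes
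$$I_0,\ J_1,\ I_1,\ J_2,\ I_2,\ \dots,\ J_{2m},\ I_{2m}.$$
If the round is completed, the time reached is $\tau_{j+1}$. The instructions $J_s$ maintain a program counter (a Johnson counter): $J_s=set(C_s,1)$ for $s\le m$, and $J_s=set(C_{s-m},0)$ for $s>m$. The instructions $I_s$ are given in the table.

| | Instructions | Effect in round $j$ |
|---|---|---|
| $I_0$ | $set(X_2,1)$ | one step, to $X_2=\tau_{j-1}+1$ |
| $I_1,\dots,I_5$ | $set(B_1,0)$, $set(B_1,1)$, $set(X_1,0)$, $set(A_1,1)$, $set(A_1,0)$ | $B_1=\tau_j+1$ and $X_1=A_1=\tau_j$ |
| $I_6,\dots,I_{10}$ | $set(B_2,0)$, $set(B_2,1)$, $set(X_2,0)$, $set(A_2,1)$, $set(A_2,0)$ | $B_2=\tau_j+1$ and $X_2=A_2=\tau_j$ |
| $I_{11}$ | End the schedule if $w_j$ is final. Otherwise $set(P,1)$ if $w_j$ is reading, and $set(P,0)$ if not. | $P$ leaves its mark iff $w_j$ is reading |
| $I_{12}$ | $set(P,0)$ | $P=\tau_{\rho_j}$ |
| $I_{13},\dots,I_{2m-1}$ | One for each $d\in\Delta$: $set(Y_d,0)$ if $d=\varphi(w_j,w_{\rho_j})$, and $set(Y_d,1)$ otherwise. | $Y_d$ has colour 0 iff $d=w_{j+1}$ |
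| $I_{2m}$ | $set(X_1,1)$ | one step, to $X_1=\tau_j+1$ |

**Lemma 8.** *The schedule is well defined, and the instructions have the stated effects. At each mark $\tau_j$ with $j\ge1$,*
$$A_1=A_2=X_2=C_1=\dots=C_m=\tau_{j-1},\qquad X_1=B_1=B_2=\tau_{j-1}+1,\qquad P=\tau_{\rho_{j-1}} .$$
*At that time also $Y_d\le\tau_{j-1}+1$, and $Y_d$ has colour 0 if and only if $d=w_j$. The schedule is finite if and only if the automaton halts.*

*Proof.* The assertions on values hold at $\tau_1$, since $\tau_0=0$ and $\tau_1>1$. Assume them at $\tau_j$. Every round has more than one step, so the successor of a mark is never a mark. The marks up to $\tau_j+1$ are therefore known when round $j$ begins.

An instruction that changes a colour from 0 to 1 takes one step. An instruction that changes it from 1 to 0 moves its register to the next mark. This gives the last column of the table, where for $P$ we use $\rho_j\le j$. Each $C_i$ changes colour twice and arrives at $\tau_j$. Each $Y_d$ changes colour at most once and so stays at most $\tau_j$.

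No value exceeds $\tau_j+1$, so the definition is not circular. If the round is completed, the assertions hold at $\tau_{j+1}$. The last statement follows from Lemma 7. ∎

The next lemma is the central point of the construction. The schedule is controlled by whether the *entries* of $t_n$ stand at marks. If deciding this required the same information about their own entries, patterns of bounded depth would not suffice. The registers $A_e,X_e,B_e$ prevent this regress.

**Lemma 9.** *The set $S$ of marks is observable, and so is every subset of $\{0,\dots,\tau_1-1\}$.*

*Proof.* Each time $n<\tau_1$ is recognized by the ground term $t_n$. The set of times $n\ge\tau_1$ is recognized by the term obtained from $t_{\tau_1}$ by replacing its leaves with distinct variables. Indeed, later terms arise from $t_{\tau_1}$ by expanding leaves, and earlier terms have too few symbols $f$. This proves the second assertion.

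By Lemma 5 it now suffices to show that at every time $n\ge\tau_1$,
$$\begin{aligned}
n\in S&\iff X_1=B_1\ \text{ and }\ X_2=A_2,\\
n\notin S&\iff X_1=A_1\ \text{ or }\ X_2=B_2 .
\end{aligned}$$
From $\tau_1$ on we always have $A_1<B_1$ and $A_2<B_2$. So the two conditions on the right exclude each other. The first holds at marks by Lemma 8.

Within a round, $X_2=B_2$ holds from the end of the single step $I_0$ until $I_6$ begins. The equality $X_1=A_1$ holds from the end of $I_5$ until the single step $I_{2m}$ is taken or the schedule ends. Together these periods cover all times of the round that are not marks. ∎

**Lemma 10.** *For each register, the set of times at which it is advanced is observable. Recognizing sets for it and its complement can be computed from the automaton.*

*Proof.* Times before $\tau_1$ are covered by Lemma 9. For $n\ge\tau_1$ we show that $dir(n)$ is an explicit function of finitely many observable conditions.

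A register $Z$ has colour 0 exactly at the times in the observable set $Z^{-1}S$. For $d\in\Delta$ let $W_d$ be $Y_d^{-1}S$, with the time 0 added if $d=w_0$. This set is observable, and by Lemma 8 we have $\tau_i\in W_d$ if and only if $d=w_i$. Hence, when a register $Z$ has the value $\tau_i$, the observable sets $Z^{-1}W_d$ determine the letter $w_i$.

The *phase* of a time is the number of instructions $J_s$ completed so far, modulo $2m$. Each $J_s$ changes a colour exactly at its last step. So in phase $s$ the colours of $C_1,\dots,C_m$ form the word $1^s0^{m-s}$ if $s\le m$, and $0^{s-m}1^{2m-s}$ if $s>m$. These words are distinct, so the phase is observable.

The steps in phase 0 are those of $I_{2m}$, $I_0$ and $J_1$. The register advanced is $X_1$ if it has colour 0, otherwise $X_2$ if it has colour 0, and otherwise $C_1$.

The steps in a phase $s\ge1$ of round $j$ are those of $I_s$ and $J_{s+1}$. For $s\ge11$ we have $A_1=\tau_j$ throughout the phase, and for $s\ge13$ also $P=\tau_{\rho_j}$. So observable conditions determine $w_j$ and $w_{\rho_j}$ wherever $I_s$ depends on them. If $s=11$ and $w_j$ is final, no register is advanced. Otherwise $I_s$ is a known instruction $set(Z,c)$. The register advanced is $Z$ if its colour differs from $c$, and the register of $J_{s+1}$ if not.

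Lemma 5 turns this case distinction into recognizing sets. We have used only the finite program, the map $\varphi$ and the terms $t_0,\dots,t_{\tau_1}$, all of which are computable from the automaton. ∎

**Theorem 2.** *It is $\Sigma^0_1$-complete to decide, given a finite set $\Pi$ of possibly non-linear here- and below-patterns over $\{a,f\}$, whether $a\to f(a,a)$ terminates under $\Pi$.*

*Proof.* Membership in $\Sigma^0_1$ is Lemma 2. From a queue automaton, Lemmas 10 and 6 compute a set $\Pi$ under which $\mathcal R_0$ terminates if and only if the schedule is finite. By Lemma 8 this means that the automaton halts. ∎

**Corollary 1.** *Let $\Pi$ range over the pattern sets of Theorem 2.*

1. *No computable map sends every $\Pi$ to a right-ground TRS with linear patterns that terminates exactly when $(\mathcal R_0,\Pi)$ does. The same holds for any other target class with decidable termination.*
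2. *For terminating $(\mathcal R_0,\Pi)$, the size of the terms reachable from $f(a,a)$ has no bound computable from $\Pi$.*
3. *Every sound method for disproving termination whose proofs can be enumerated fails on some non-terminating $(\mathcal R_0,\Pi)$.*

*Proof.* Otherwise the problem of Theorem 2 would be decidable. In the first case this follows from Theorem 1, in the second from the search at the end of its proof, and in the third from Lemma 2. ∎

## 5 Classifying Ground Rules

Let $l\to r$ be a ground rule such that $l$ occurs at least twice in $r$. Let $\pi_2$ be a position of $l$ in $r$ of maximal length, and let $\pi_1$ be another position of $l$ in $r$. These positions are parallel. We call any further positions of $l$ in $r$ *spare*. Translate terms over $\{a,f\}$ by
$$\widehat x=x,\qquad \widehat a=l,\qquad \widehat{f(s,t)}=r[\widehat s\,]_{\pi_1}[\widehat t\,]_{\pi_2}.$$
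This map is injective on ground terms. For a position $q$, let $\widehat q$ result from replacing 1 by $\pi_1$ and 2 by $\pi_2$. The positions $\widehat q$ of $\widehat t$ with $q\in Pos(t)$ are called *aligned*.

A translated pattern might also match at positions that are not aligned. We exclude this by making the patterns more specific.

**Definition 5 (anchored).** A term is *anchored* if it has the form $[a,u_2,\dots,u_j]$ with $j\ge1$, no $u_i$ is a variable, and no variable occurs in it as a first argument of $f$.

Every non-variable subterm of an anchored term contains $a$.

**Lemma 11.** *Let $t$ be ground and $u$ anchored. Then $\widehat t\,|_o$ is an instance of $\widehat u$ if and only if $o=\widehat q$ for some $q\in Pos(t)$ such that $t|_q$ is an instance of $u$.*

*Proof.* The direction from right to left is clear. For the converse, let $u=[a,u_2,\dots,u_j]$ and $o_i=o.\pi_1^{\,j-i}$. We show by induction on $i$ that $o_i$ is aligned.

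The subterm at $o_1$ is $r$. A subterm of $\widehat t$ at a position that is not aligned either is a proper subterm of $r$, or properly contains a term $\widehat s$ with $s\ne a$. In the first case it is smaller than $r$, and in the second it is larger. So $o_1$ is aligned.

Let $i<j$ and $o_i=o_{i+1}.\pi_1=\widehat q$. If $q=q'.1$, then $o_{i+1}=\widehat{q'}$ is aligned. Suppose instead that $q=q'.2$. As $|\pi_1|\le|\pi_2|$ and $\pi_1\ne\pi_2$, there is a non-empty $p$ with
$$\pi_2=p.\pi_1,\qquad o_{i+1}=\widehat{q'}.p .$$
The subterm at $\widehat{q'}.p.\pi_2$ is an instance of $\widehat{u_{i+1}}$ and hence contains $l$.

The position $p.\pi_2$ is parallel to $p.\pi_1=\pi_2$. It is also parallel to $\pi_1$. Otherwise $\pi_1\le p.p.\pi_1$, so $\pi_1$ would be a prefix of the infinite word $ppp\cdots$, and therefore of $p.\pi_1=\pi_2$. Consequently the subterm at $\widehat{q'}.p.\pi_2$ equals $r|_{p.\pi_2}$. Since it contains $l$, this contradicts the maximality of $\pi_2$.

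Thus $o=o_j=\widehat q$ for some $q$. Now compare $u$ with $t|_q$ from the root downwards. A subterm $a$ of $u$ must face $a$, because only $a$ translates to $l$. A subterm with root $f$ translates to a term properly containing $l$, so it cannot face $a$. Occurrences of the same variable face terms with equal translations, hence equal terms. So $t|_q$ is an instance of $u$. ∎

**Theorem 3.** *Fix a ground rule $l\to r$, and consider the problem whether it terminates under a given finite set of forbidden patterns. If $l$ occurs at most once in $r$, the problem is decidable. Otherwise it is $\Sigma^0_1$-complete, already for here- and below-patterns over the symbols of the rule.*

*Proof.* By Lemma 2 the problem is in $\Sigma^0_1$, and only derivations from $r$ matter.

*At most one occurrence.* If $l$ does not occur in $r$, then $r$ is a normal form. If $r=C[l]$ contains $l$ exactly once, all terms reachable from $r$ have the form $C^n[l]$. Of two parallel positions in such a term, at least one is not on the path to $l$, and the subterm there is a subterm of $r$. So we may replace the repeated variables of each pattern by subterms of $r$ in all possible ways, without changing which steps of these terms are allowed. The resulting patterns are linear, and Theorem 1 applies.

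*At least two occurrences.* Take the set $\Pi$ constructed in Section 4 from a queue automaton, and add the pattern $\langle f(a,a),2,\mathsf h\rangle$. Since register 1 is never advanced, no $t_n$ has a subterm $f(a,s)$ with $s\ne a$. So the new pattern blocks no step $t_n\to t_{n+1}$, and $(\mathcal R_0,\Pi)$ still terminates exactly when the automaton halts.

Call a ground term *tame* if each of its subterms is an instance of one of
$$a,\quad [a],\quad [a,y_2],\quad\dots,\quad [a,y_2,\dots,y_k].$$
By the new pattern and pattern 1 of Lemma 6, all terms $\Pi$-reachable from $f(a,a)$ are tame.

Let $u$ be a term with root $f$, as all pattern terms of $\Pi$ are. Substitute for each variable of $u$ a fresh copy of one of the displayed terms, in all possible ways, and then do so a second time. Each result has the form $[u_1,\dots,u_j]$, with no variable as one of these entries or as a first argument of $f$. Results with $u_1\ne a$ have no tame instance. The others are anchored and form a finite set $An(u)$. A tame term is an instance of $u$ if and only if it is an instance of a term in $An(u)$.

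Let $\Pi'$ consist of

* $\langle\widehat{u'},\widehat q,\lambda\rangle$ for $\langle u,q,\lambda\rangle\in\Pi$ and $u'\in An(u)$, and
* $\langle\widehat{u'},\pi,\mathsf h\rangle$ for $u'\in An(f(x,y))$ and every spare position $\pi$.

Let $t$ be tame. The redexes of $\widehat t$ lie at the positions $\widehat q$ for leaves $q$ of $t$, and at the positions $\widehat q.\pi$ for inner nodes $q$ and spare $\pi$. By Lemma 11, the second group of patterns blocks exactly the latter positions. Since $\pi_1$ and $\pi_2$ are parallel, $q\mapsto\widehat q$ preserves and reflects the prefix order. So, again by Lemma 11, the first group blocks $\widehat q$ in $\widehat t$ exactly when $\Pi$ blocks $q$ in $t$.

The one-step $\Pi'$-reducts of $\widehat t$ are therefore the translations of the one-step $\Pi$-reducts of $t$. As $r=\widehat{f(a,a)}$, the rule $l\to r$ terminates under $\Pi'$ if and only if the automaton halts. ∎

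## 6 Conclusion and Related Work

The termination criterion of [5] assumes that patterns are linear and carry the flag $\mathsf h$. For deciding termination of right-ground systems, the assumption on the flag can be dropped. Dropping both assumptions gives undecidability for $a\to f(a,a)$, and by Theorem 3 no smaller ground rule has this property. The hard instances of Theorem 2 also meet the other aim of [5]. The term $a$ is reducible in them, so every $\Pi$-normal form is a head-normal form.

Termination is decidable for ground systems by Huet and Lankford [8], and for right-ground systems by Dershowitz [4]. Innermost and context-sensitive termination are decidable for classes that contain the right-ground systems [1, 12]. Theorem 1 gives decidability for every restriction expressible by linear patterns, including restrictions that inspect subterms parallel to the redex.

Dauchet [3] proved that termination of a single rule is undecidable. His rule has variables and encodes the machine, whereas the rule in Theorem 2 is fixed and ground. Jacquemard, Kojima and Sakai [9] showed that reachability is undecidable for ground systems whose rewrite positions are selected by tree automata. There the rules are part of the input, and the control can require a particular context to be present, which Lemma 1 rules out for forbidden patterns. The idea of running a queue on a sequence that consults its own earlier values is found in the work of Celaya and Ruskey [2] on nested recurrences. Sections 4.1 and 4.3 realize such a sequence by expanding leaves under pattern restrictions alone.

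Thiemann, Sternagel, Giesl and Schneider-Kamp [11] decide whether the infinite derivation induced by a given loop respects a set of forbidden patterns. Since loops can be enumerated, Corollary 1 shows that this approach is incomplete even for $a\to f(a,a)$: some pattern set admits an infinite derivation but no such loop.

We leave two questions open. The proof of Theorem 2 needs non-linear below-patterns, and we do not know whether termination of ground systems is decidable when only here-patterns may be non-linear. We also have no lower bound matching the size bound of Theorem 1.
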